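# PACO by Counting Butterflies: A Short Analysis of a Cache-Oblivious Parallel FFT

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel fast Fourier transform (FFT) pays for cache misses within each processor and for messages between processors. Guo, Gao, and Tang showed that their cache-oblivious algorithm PACO controls both costs. Assume a fixed power-of-two radix, a tall cache of $M$ items with blocks of $B$ items, and radix-aligned equal slabs at least one block wide. Then PACO computes an $N$-point transform on $p$ processors with one redistribution, using

$$\Theta\!\left(\frac Np\log N\right)\text{ work}\qquad\text{and}\qquad\Theta\!\left(\frac N{pB}(1+\log_MN)\right)\text{ cache misses}$$

per processor.

We give a short, self-contained proof of this theorem for the same algorithm. Both cache bounds come from counting butterflies. One invariant shows that each cache-sized call performs many butterflies, so there are few such calls. One entropy inequality shows that a few items support only a few butterflies, so many items must be loaded. Correctness follows from a single matrix identity. No earlier result on cache complexity is assumed.

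## 1 Introduction

The Cooley–Tukey algorithm [6] computes an $N$-point discrete Fourier transform (DFT) with $\Theta(N\log N)$ constant-size butterflies. The order and placement of these butterflies determine how much data must move. The four-step organization [2] arranges them in two groups with one exchange in between. The cache-oblivious FFT [8] obtains locality by transposing at every level of a recursion.

Guo, Gao, and Tang [9] combined the two goals in PACO, which consists of a local FFT phase, a global digit reversal, and a second local FFT phase. The local phases never transpose. They instead split either the transform or the batch of transforms, whichever is larger.

This interleaving of splits complicates the analysis in [9]. The cache upper bound takes nine lemmas, which control the number of transform splits on a path and the growth of the total subproblem size. The lower bound imports a boundary theorem for FFT graphs [13], extends it to disjoint unions, and separates two ranges of cache size.

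**Problem setting.** The input is an $N_1\times N_2$ matrix and the output is an $N_2\times N_1$ matrix, where $N=N_1N_2$. Both are distributed by columns. We keep this contract and the algorithm of [9], and change only the proof.

The main simplification is to measure a recursive call by the number of butterflies it performs. Unlike the number of items, this quantity is additive under both kinds of split. The history of splits leading to a call therefore need not be analyzed.

**Contributions.** The proof has three parts.

- One factorization gives the correctness of the local recursion and of the whole three-phase algorithm (Section 3).
- One invariant and one division give the cache upper bound (Section 4).
- Counting the array indices that a processor holds in cache gives the lower bound, with no additive error term and no case distinction (Section 5.2). With messages delivered to local memory, this argument covers every assignment of the FFT graph to processors, even with recomputation.

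## 2 Model and Main Result

Write $[n]=\{0,\dots,n-1\}$, $\omega_n=e^{2\pi\imath/n}$, and $\Omega_n=(\omega_n^{-kj})_{k,j\in[n]}$. The task is to compute $y=\Omega_Nx$. An *item* is one complex number.

**Sizes and ownership.** The radix $b=2^t\ge2$ is a constant. Let $N_1=b^{m_1}$, $N_2=b^{m_2}$, and $N=N_1N_2=b^m$. The number of processors $p\ge2$ is a power of $b$ dividing both $N_1$ and $N_2$. For $j_1,k_1\in[N_1]$ and $j_2,k_2\in[N_2]$,

$$
\begin{aligned}
X[j_1,j_2]&=x[j_1N_2+j_2]&&\text{starts on processor }\lfloor j_2p/N_2\rfloor,\\
Y[k_2,k_1]&=y[k_2N_1+k_1]&&\text{must end on processor }\lfloor k_1p/N_1\rfloor.
\end{aligned}\tag{1}
$$

Inputs are not replicated. A processor stores its columns, called its *slab*, contiguously in row-major order.

**Machine model.** Every processor has its own ideal cache of $M\ge\max\{2,B\}$ items, in blocks of $B$ items. The cache is fully associative, replaces optimally, and starts empty. For some constant $\gamma>0$,

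$$M\ge\gamma B^2,\qquad N_1/p\ge B,\qquad N_2/p\ge B.\tag{2}$$

Implied constants depend only on $b$ and $\gamma$.

We make two conventions explicit. First, arithmetic, index manipulation (including digit reversal), and the evaluation of a twiddle factor take constant time and use no tables, as in the analysis of [9]. Second, an operation needs its operands in cache, with registers counted as part of the cache. Messages are delivered to local memory, so reading them is charged to cache misses.

Communication takes place in bulk-synchronous (BSP) rounds. Let $R$ count the rounds, let $h$ be the largest number of remote items that a processor sends or receives in a round, and let $\mu$ count all remote items sent. The largest work and miss counts of a processor are $W_{\max}$ and $Q_{\max}$.

**Theorem 1 (Main result; [9, Theorem 1]).** *Under these assumptions, PACO computes $y=\Omega_Nx$ with the ownership (1). Its local costs are*

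$$W_{\max}=\Theta\!\left(\frac Np\log N\right),\qquad Q_{\max}=\Theta\!\left(\frac N{pB}(1+\log_MN)\right),$$

*and its communication costs are*

$$R=1,\qquad h=\frac Np\left(1-\frac1p\right),\qquad\mu=N\left(1-\frac1p\right).$$

**Scope of optimality.** We also prove the optimality statements that accompany the theorem in [9]. The work and cache bounds are optimal among evaluations of the fixed-radix FFT graph. One round is necessary for any DFT algorithm with the ownership (1). The values of $h$ and $\mu$ are optimal for carrying out PACO's middle permutation between the given slabs.

## 3 PACO: Correctness from One Identity

This section describes the algorithm of [9] in full and proves it correct.

### 3.1 The Two-Factor Identity

Let $\pi_\ell$ reverse the $\ell$ base-$b$ digits of an index in $[n]$, where $n=b^\ell$. The matrix

$$A_\ell[r,j]=\omega_n^{-\pi_\ell(r)\,j}$$

is the DFT with digit-reversed output. In particular, $A_1=\Omega_b$.

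For $\ell=\ell_1+\ell_2$, put $n_1=b^{\ell_1}$ and $n_2=b^{\ell_2}$, and identify $(a,c)\in[n_1]\times[n_2]$ with $an_2+c$. Then

$$\pi_\ell(a,c)=\pi_{\ell_2}(c)\,n_1+\pi_{\ell_1}(a).\tag{3}$$

**Lemma 2 (Cooley–Tukey identity).** *If $D$ multiplies coordinate $(a,c)$ by $\omega_n^{-\pi_{\ell_1}(a)c}$, then*

$$A_\ell=(I_{n_1}\otimes A_{\ell_2})\,D\,(A_{\ell_1}\otimes I_{n_2}).$$

*Proof.* Put $k_1=\pi_{\ell_1}(a)$ and $k_2=\pi_{\ell_2}(c)$. In row $(a,c)$ and column $(j_1,j_2)$, the right side has the entry

$$\omega_{n_2}^{-k_2j_2}\,\omega_n^{-k_1j_2}\,\omega_{n_1}^{-k_1j_1}=\omega_n^{-(k_2n_1+k_1)(j_1n_2+j_2)}.$$

By (3), so does the left side. ∎

### 3.2 The Local Scheduler

The scheduler works in place on an $n\times s$ row-major array, where $n=b^\ell\ge b$ and $s$ is a power of $b$. An address consists of $\ell$ row digits followed by $\log_bs$ column digits. A *line* is a set of $b$ addresses that differ only in one digit position, its *direction*. A *butterfly* applies $\Omega_b$ to a line.

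A call fixes some address digits and divides the remaining positions into three groups:

- an ordered list $T$ of transform positions;
- a set $O$ of outer batch positions;
- a set $C$ of contiguous batch positions, always the $|C|$ lowest positions.

Put $\tau=|T|$ and $d=|T|+|O|+|C|$. The $b^d$ items of the call form vectors of length $b^\tau$, indexed by the digits in $T$ read in list order. At the root, $T$ lists the row positions, $O$ is empty, and $C$ holds the column positions. A call follows the first applicable rule.

1. **Leaf** ($\tau=1$ and $d\le2$). Apply a butterfly to each vector.
2. **Batch split** ($2\tau\le d$). Remove one position from $O$, or the highest position from $C$ if $O$ is empty. Recurse on each of the $b$ values of that digit.
3. **Transform split** ($2\tau>d$, and hence $\tau\ge2$). Cut $T$ into its first $\lceil\tau/2\rceil$ positions $T_1$ and the rest $T_2$. Recurse on $(T_1,O\cup T_2,C)$. Multiply each item by $\omega_{b^\tau}^{-\pi_{|T_1|}(a)c}$, where $a$ and $c$ are the numbers spelled by its digits in $T_1$ and $T_2$. Then recurse on $(T_2,O\cup T_1,C)$.

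The multiplication in rule 3 is postponed until a leaf next reads the item, which does not affect the result. Thus only leaves touch the array. No rule mentions $M$ or $B$.

**Lemma 3 (Effect of a call).** *A call applies $A_\tau$ to each of its vectors. Each item passes through one butterfly in every direction of $T$, in list order, with one twiddle between consecutive butterflies. In particular, the call performs exactly $\tau b^{d-1}$ butterflies.*

*Proof.* Use induction on the recursion. A leaf applies $A_1$. A batch split partitions the vectors. A transform split applies the three factors of Lemma 2, handling the directions of $T_1$ before its twiddle and those of $T_2$ after it. ∎

### 3.3 The Three Phases

**Phase I.** Each processor runs the scheduler on its $N_1\times(N_2/p)$ slab, with $T$ listing the row positions from highest to lowest.

**Phase II.** Each processor performs four steps.

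1. Move every row $a$ to row $\pi_{m_1}(a)$ by swapping rows in pairs. In the same scan, multiply the item from row $a$ and global column $c$ by $\omega_N^{-\pi_{m_1}(a)c}$.
2. Cut the slab into $p$ rectangles of $N_1/p$ consecutive rows, and send the $q$-th rectangle to processor $q$.
3. Transpose each received rectangle through a scratch array, by recursively halving its longer side [8]. Stack the results in order of sender.
4. Move every row $c$ of this $N_2\times(N_1/p)$ slab to row $\pi_{m_2}(c)$, again by swaps.

**Phase III.** Each processor runs the scheduler on its new slab, with $T$ listing the row positions from lowest to highest. This is the input-layout mode of [9], in which rows are addressed through digit reversal.

### 3.4 End-to-End Correctness

Give each item its initial index $r=(a,c)\in[N]$ as a *label*. The label stays with the item when it is updated or moved.

**Proposition 4 (Correctness).** *PACO produces the output specified in (1).*

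*Proof.* Phase II takes label $(a,c)$ to row $\pi_{m_2}(c)$ and global column $\pi_{m_1}(a)$ of the output matrix, on the processor that owns this column. By (3), label $r$ thus reaches row-major position $\pi_m(r)$.

Phase III reads row digits backward, so it sees this item at index $c$ of its vector. In terms of labels, the three phases therefore apply $A_{m_1}\otimes I$, then $D$, then $I\otimes A_{m_2}$. By Lemma 2, label $r$ finishes with the value $(A_mx)[r]=y[\pi_m(r)]$. This is the value required at position $\pi_m(r)$. ∎

## 4 Cost of the Local FFT and the Redistribution

In this section we may assume that $M$ exceeds any given constant. Otherwise $B$ is bounded too, and the cache bounds below follow from the work bounds, because an operation causes $O(1)$ misses.

### 4.1 Sets That Fit in Cache

Fix $\alpha>0$ with $3\alpha+2b\sqrt{\alpha/\gamma}\le1/3$. Let $V=b^\delta$ be the largest power of $b$ not exceeding $\alpha M$, and put

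$$\rho=\min\{B,\sqrt V/b\}.$$

Then $\delta\ge2$ and $\delta=\Theta(\log M)$, and (2) gives $\rho=\Theta(B)$. A *tile* is a nonempty set of at most $V$ addresses that is a disjoint union of contiguous runs, each of length at least $\rho$.

**Lemma 5 (Tiles).** *A computation confined to one or two tiles of size $z$ and to $O(1+\log z)$ consecutive stack words costs $O(z/B)$ misses.*

*Proof.* A tile has at most $z/\rho$ runs, so it meets at most $z/B+2z/\rho=O(z/B)$ blocks. Since $B\le\sqrt{M/\gamma}$, these blocks hold at most

$$V+2VB/\rho\le3V+2bB\sqrt V\le M/3$$

items. The stack words also occupy $O(z/B)$ blocks, which fit in a third of the cache for large $M$. Hence every block can be loaded once and kept. ∎

### 4.2 The Batched Local FFT

**Proposition 6 (Local FFT).** *If $s\ge B$, then for either order of the row positions the scheduler performs $\Theta(ns\log n)$ work and incurs*

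$$O\!\left(\frac{ns}B(1+\log_Mn)\right)$$

*cache misses.*

*Proof.* **Work.** By Lemma 3, there are $\ell ns/b$ butterflies, and each operand has at most one pending twiddle. Every leaf performs a butterfly, and every other call has at least two children. So there are $O(\ell ns)$ calls, each with constant overhead and a frame of $O(1)$ words. Every split decreases $d+\tau$, so the recursion below a call has depth at most $2d$.

**Invariant.** Every call satisfies

$$\tau\ge\min\{\ell,\ d/6\},\qquad|C|\ge\min\{\log_bs,\ d/2-1\}.\tag{4}$$

Both inequalities hold at the root, and $d$ never increases. It therefore suffices to check the steps that decrease a left side. A transform split has $\tau>d/2$ and leaves at least $\lfloor\tau/2\rfloor\ge\tau/3>d/6$ transform positions. A batch split shortens $C$ only when $|C|=d-\tau\ge d/2$, and then by one position.

**Counting.** If $ns\le V$, the array is a tile and Lemma 5 applies. Otherwise, every root-to-leaf path has a first call with $d=\delta$, because $d$ drops by at most one per step and ends at most $2$. Let $F$ be the number of these *frontier* calls.

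A frontier call has $V$ items in runs of length $b^{|C|}$. By (4), this length is at least $\min\{s,\sqrt V/b\}\ge\rho$. The items form a tile, so the call costs $O(V/B)$ misses.

By (4) and Lemma 3, the same call performs at least $\min\{\ell,\delta/6\}\,V/b$ of the $\ell ns/b$ butterflies. Dividing gives

$$F\le\frac{ns}V\max\left\{1,\frac{6\ell}\delta\right\}=O\!\left(\frac{ns}V(1+\log_Mn)\right).$$

Fewer than $F$ calls lie above the frontier, and each touches only $O(1)$ stack words. The total is thus $O(FV/B)$ misses. ∎

### 4.3 The Fused Redistribution

**Proposition 7 (Middle stage).** *Phase II costs each processor $O(N/p)$ work and $O(N/(pB))$ misses. In its one round, every processor addresses exactly $N/p^2$ items to every processor, itself included.*

*Proof.* Each rectangle has $(N_1/p)(N_2/p)=N/p^2$ items. The row swaps, messages, and copies scan $O(N/p)$ items in runs of length at least $B$, two runs at a time. They meet both bounds.

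A transposition has a binary recursion tree with one leaf per item, so its work is linear. If the rectangle has at most $V$ items, it and its image are tiles, and Lemma 5 applies.

Otherwise, consider the subrectangles of area $V$ in the recursion, which partition the rectangle. A side that was never halved has length at least $B$. Any other side was last halved as the longer side of a rectangle of area above $V$, so its length is at least $\sqrt V/2\ge\rho$. Each subrectangle and its image are therefore tiles and cost $O(V/B)$ misses. The calls above them are fewer in number and cost $O(1)$ each. Summing over the $p$ rectangles gives $O(N/(pB))$. ∎

## 5 Analysis and Optimality

### 5.1 Upper Bounds

By (2), Proposition 6 applies to both local phases. Table 1 collects the costs.

**Table 1.** Costs for one processor.

| Phase | Work | Cache misses | Remote items sent (and received) |
|---|---|---|---|
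| I | $\Theta(\frac Np\log N_1)$ | $O(\frac N{pB}(1+\log_MN_1))$ | $0$ |
| II | $O(\frac Np)$ | $O(\frac N{pB})$ | $(p-1)N/p^2$ |
| III | $\Theta(\frac Np\log N_2)$ | $O(\frac N{pB}(1+\log_MN_2))$ | $0$ |

Add the rows, using $\log N_1+\log N_2=\log N$, and note that $\mu=ph$. Together with Proposition 4, this proves all of Theorem 1 except the lower bound on $Q_{\max}$.

### 5.2 Lower Bounds and Their Scope

Regard labels as strings in $[b]^m$, with positions numbered $1,\dots,m$ from the most significant. Let $L_i(r)$ be the line through $r$ in direction $i$. The *FFT graph* has a vertex $(r,i)$ for each label $r$ and each $0\le i\le m$. The vertices $(r,0)$ are inputs. For $i\ge1$, the predecessors of $(r,i)$ are the vertices $(r',i-1)$ with $r'\in L_i(r)$.

By Lemma 3, PACO evaluates this graph: $(r,i)$ is the value of label $r$ after its $i$-th butterfly. A copied or twiddled value counts as the same vertex. If butterflies are expanded into radix-2 layers, as in [9], one obtains the radix-2 graph on $N$ inputs. The next two proofs then apply with $b=2$.

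**Lemma 8 (Lines in a set).** *For nonempty $S\subseteq[b]^m$, at most $|S|\log_b|S|$ pairs $(r,i)$ satisfy $L_i(r)\subseteq S$.*

*Proof.* Let $Z$ be uniform on $S$, and take entropies to base $b$. Given the other digits, $Z_i$ is uniform on $[b]$ whenever $L_i(Z)\subseteq S$. By the chain rule, and since conditioning cannot increase entropy,

$$\log_b|S|=\sum_iH(Z_i\mid Z_j,\ j<i)\ge\sum_iH(Z_i\mid Z_j,\ j\ne i)\ge\sum_i\Pr[L_i(Z)\subseteq S].$$

Multiply by $|S|$. ∎

**Proposition 9 (Work and cache lower bounds).** *In the model of Section 2, every evaluation of the FFT graph on $p$ processors, with or without recomputation, satisfies*

$$W_{\max}=\Omega\!\left(\frac Np\log N\right),\qquad Q_{\max}\ge\frac N{pB}\max\left\{1,\ \frac{\log N}{2\log(3M)}\right\}.$$

*Proof.* Every input is loaded by some processor, so $Q_{\max}\ge N/(pB)$. Some processor evaluates at least $Nm/p$ distinct vertices, which gives the work bound. Let $Q$ be the number of its misses.

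Cut this processor's execution into segments of $\lceil M/B\rceil$ misses, the last possibly having fewer. Let $S_j$ be the set of labels of vertices that appear in its cache during segment $j$.

Evaluating $(r,i)$ requires $(r,i-1)$ to be in cache, so *evaluation never introduces a new label*. Every label in $S_j$ was therefore present at the start of the segment or arrived with a miss. Hence

$$|S_j|\le M+B\lceil M/B\rceil\le3M,\qquad\sum_j|S_j|\le2BQ.$$

For the second inequality, the misses contribute at most $BQ$. So do the starting contents: the cache starts empty, and each later segment starts with at most $M$ labels, which is at most $B$ times the miss count of the preceding segment.

If $(r,i)$ is evaluated in segment $j$, its predecessors are in cache, so $L_i(r)\subseteq S_j$. Lemma 8 now gives

$$\frac Np\log_bN\le\sum_j|S_j|\log_b(3M)\le2BQ\log_b(3M).\qquad∎$$

Since $M\ge2$, we have $\log(3M)\le3\log M$. Proposition 9 thus yields $Q_{\max}=\Omega\big(\frac N{pB}(1+\log_MN)\big)$. **This completes the proof of Theorem 1.**

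The two communication lower bounds need no simplification. We include the arguments of [9] for completeness.

**Proposition 10 (Communication lower bounds).** *Every DFT algorithm with the ownership (1) has $R\ge1$. Every algorithm that routes the items by $\pi_m$ between the slabs in (1) sends at least $N(1-1/p)$ remote items. If it uses one round, then $h\ge(N/p)(1-1/p)$.*

*Proof.* The matrix $\Omega_N$ has no zero entry, so every output depends on inputs that its owner does not initially hold. This forces a round. By Proposition 7, exactly $(p-1)N/p^2$ items of each processor change owner under $\pi_m$, and each of them must be sent. ∎

### 5.3 Related Work

The algorithm and Theorem 1 are due to Guo, Gao, and Tang [9]. Lemma 2 is the classical Cooley–Tukey factorization [6]. Harvey [10] uses the same bit-reversed form in a cache-friendly recursion.

Frigo et al. [8] introduced the ideal-cache model and the recursive transposition of Phase II. Section 4 follows their method of stopping the analysis at subproblems that fit in cache. Their FFT could replace PACO's local phases, but the result would be a different algorithm, with a transposition at each recursive level. Johnson and Frigo [12, Section 3.1] count the blocks of a cache-*aware* FFT by dividing the total arithmetic by the arithmetic per block. Proposition 6 applies that idea to PACO's cache-oblivious recursion. Invariant (4) condenses estimates on transform length and run width that appear in [9, Appendix B].

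The sequential FFT lower bound and the segment method are due to Hong and Kung [11]. Aggarwal and Vitter [1] and Blelloch et al. [4] gave simpler proofs, and Ranjan, Savage, and Zubair [13] proved the boundary theorem used in [9]. Bilardi, Scquizzato, and Silvestri [3] treat parallel I/O without recomputation. The proof of Lemma 8 is the standard entropy proof of the hypercube edge-isoperimetric inequality [5, Chapter 4], written in base $b$. Entropy has also been used for I/O bounds on matrix multiplication [7]. Proposition 9 is thus a variant of a classical bound, arranged to apply directly to one processor's share of the graph.

### 5.4 Discussion: What the Count Removes

A transform split doubles the total number of items over the subproblems. For this reason, [9] bounds the number $K$ of transform splits on a path, solves a recurrence for the transform length, and then bounds the frontier's total size by $2^Kns$. The total number of butterflies is the same before and after every split, so those steps become one division.

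In the lower bound, a label is shared by all $m+1$ levels of the graph. Counting labels replaces the boundary theorem by Lemma 8, and no decomposition into phases or batches is needed. Charging each segment's starting cache to the preceding segment removes the additive $M/B$ loss, and with it the case distinction on cache size.

### 5.5 Limitations

The restrictions of [9] remain: a fixed radix, exact divisibility, a tall cache, slabs at least one block wide, and factor-swapped output ownership. Twiddle factors are charged at unit cost. The work and cache lower bounds concern the FFT graph and do not cover arbitrary DFT algorithms. The volume lower bound concerns only the prescribed permutation.

### 5.6 Conclusion

One count determines PACO's cache complexity in both directions. A load of $\Theta(M)$ items supports $O(M\log M)$ butterflies. Each cache-sized call of PACO either attains this order or finishes its local transforms.
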